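# Learning on Hypergraphs with Convex Sparsity: A Tight Cubic Limit for Bounded Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraphs admit many more smoothness measures than graphs do. Nguyen and Mamitsuka gathered such measures into one framework, derived sparsely smooth models from it, and found that these can predict better than the dense graph Laplacian model. We determine how large this advantage can be. Let the true label range over an arbitrary subset of $[0,1]^n$, and let every node be observed with Gaussian noise of standard deviation at most 1. Suppose that regularizing by some convex nondecreasing function of the absolute pairwise label differences gives worst-case mean squared error $R$, even with oracle tuning. We prove that averaging over one fixed partition of the nodes, chosen for the label class, gives error $O(R^{1/3})$ with an absolute constant. So does a graph Laplacian. We construct examples where this bound is attained up to a constant, and where two of the original sparse models attain it up to a logarithm. On hypergraphs built from random binary attributes, one of which is the label, convex measures of this kind cease to be consistent at $\log_2 n$ attributes.

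## 1 Introduction

A hyperedge records that a group of objects is expected to have similar labels. The usual way to exploit this is to fit the observed labels while penalizing a smoothness measure [2]. The standard quadratic measures reduce to Laplacians of clique or star expansions [3]. Others, such as total variation [4], do not.

Nguyen and Mamitsuka [1] described a framework containing both kinds. To cope with irrelevant hyperedges and noisy nodes, they proposed three convex *sparsely smooth* models: hyperedge selection, node selection and joint selection. Their theory concerns support recovery with a small regularization parameter, while their evidence for better prediction is experimental. They also offered the framework as a source of new measures. This raises the question of how much any convex member of the framework can gain over a well-chosen graph.

Earlier work gives partial answers. Total variation beats linear smoothers on particular grids [9], [10], and lower bounds are known for that penalty on chains and planar grids [11], [12]. Certain energies on random geometric hypergraphs converge to weighted $p$-Laplacian energies [7]. Whether the gains of hypergraph models come from higher-order information has been tested empirically [8]. We know of no earlier comparison covering all hypergraphs, all convex measures of the framework and all bounded label classes.

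We give such a comparison for fully observed labels in $[0,1]$ with Gaussian noise of standard deviation at most 1. Our contributions are the following.

1. No convex measure of the framework does better than a constant times the **cube** of the best dense model's worst-case error (Theorem 1).
2. The reason is geometric. The Gaussian width of a bounded sublevel set of such a measure controls its approximation by piecewise constant functions on a single partition (Theorem 2).
3. The cube is attained. A variant of the example has error $O(n^{-1}\log^3 n)$ while every dense model has error $\Omega(n^{-1/3})$ (Theorem 3).
4. For random binary attributes, one of which is the label, we find the sharp number of attributes at which consistency is lost (Corollary 1).

Section 2 defines the measures. Section 3 states the results and discusses their scope. Section 4 contains the proofs, and Section 5 concludes.

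## 2 Convex Smoothness Measures on Hypergraphs

Let $V=\{1,\dots,n\}$ be the node set. For $f\in\mathbb R^n$, let $Df=(|f_i-f_j|)_{i<j}$. Inequalities between vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants that may change from line to line.

**Definition 1.** A *convex smoothness measure* is a function $sh(f)=\Phi(Df)$, where $\Phi$ is real-valued, convex and nondecreasing in each coordinate on the nonnegative orthant.

For any probability vector $\alpha$, the definition gives

$$Dg\le\sum_l\alpha_l\,Df^l\quad\Longrightarrow\quad sh(g)\le\sum_l\alpha_l\,sh(f^l).\tag{1}$$

In particular, $sh$ is convex and hence continuous. It is unchanged by adding a constant, and it does not increase when labels are clipped to $[0,1]$.

The framework of [1] consists of the measures $T_{e\in E}\big(t_{i,j\in e}(w_{ij}\,s(f_i,f_j))\big)$. These satisfy Definition 1 whenever $T$ and $t$ are convex and nondecreasing, as sums, maxima and $\ell_p$ norms are, and $s$ is a convex nondecreasing function of $|f_i-f_j|$. The weights are nonnegative, and we let them depend on the hyperedge.

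The models compared in [1] minimize in addition over a star label $\mu_e$ for each hyperedge.

| Model | Term for hyperedge $e$, to be weighted and summed |
|---|---|
| dense | $\sum_{i\in e}(f_i-\mu_e)^2$ |
| hyperedge selection | $\max_{i\in e}\lvert f_i-\mu_e\rvert$ |
| node selection | $\big(\sum_{i\in e}\lvert f_i-\mu_e\rvert\big)^2$ |
| joint selection | $\sum_{i\in e}\lvert f_i-\mu_e\rvert$ |

All four are covered, because auxiliary nodes do not enlarge the class.

**Proposition 1.** *If $\Psi(D(f,\mu))$ is a convex smoothness measure on $V\cup V'$, then $sh(f)=\inf_\mu\Psi(D(f,\mu))$ is one on $V$.*

*Proof.* Let $\Phi(d)$ be the infimum of $\Psi(\rho)$ over pseudometrics $\rho$ on $V\cup V'$ that dominate $d$ on $V$. This function is finite, convex and nondecreasing, and $\Phi(Df)\le sh(f)$. Conversely, if $\rho$ dominates $Df$, McShane's extension $\mu_a=\min_{i\in V}(f_i+\rho(i,a))$ satisfies $D(f,\mu)\le\rho$. Hence $sh(f)=\Phi(Df)$. ∎

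The class also contains the Lovász extensions of symmetric cardinality-based submodular splitting functions [5]. These are nonnegative combinations of the functions that maximize $\sum|f_i-f_j|$ over a fixed number of disjoint pairs in a hyperedge.

## 3 Limits of Sparsely Smooth Models

### 3.1 Supervised Learning

We work under three general assumptions.

**(1) Range assumption.** The true label $y$ lies in a nonempty class $K\subseteq[0,1]^n$, which is otherwise arbitrary. It may encode any pattern of relevant hyperedges and noisy nodes.

**(2) Noise assumption.** We observe $Y=y+\delta Z$ on all nodes, with $Z\sim N(0,I_n)$ and $0<\delta\le1$.

**(3) Estimator assumption.** For a convex smoothness measure fixed before seeing $Y$, the estimator is

$$\hat f=\arg\min_{f\in\mathbb R^n}\ \tfrac12\|Y-f\|^2+\lambda\,sh(f).\tag{2}$$

The parameter $\lambda\in[0,\infty)$ may be any measurable function of $Y$, and may even depend on $y$.

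The *risk* of an estimator is $\sup_{y\in K}n^{-1}\mathbb E\|\hat f-y\|^2$. Let $R_{\rm cvx}(K)$ be its infimum over all measures and tuning rules allowed in assumption (3).

**Definition 2.** A *dense model* is (2) with $sh(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2$, where $w_{ij}\ge0$ and $\lambda$ are deterministic. The infimum of the risk over dense models is $R_{\rm dense}(K)$.

For a partition of $V$, let $\Pi$ be the orthogonal projection that averages within its cells. The estimator $\Pi Y$ is a limit of dense models, obtained by sending the weights inside the cells to infinity. Its risk is therefore at least $R_{\rm dense}(K)$.

### 3.2 The Cubic Limit

**Theorem 1.** *Under the general assumptions, suppose that (2) has risk at most $R$ on $K$.*

1. *For each integer $1\le k\le n$, some partition with at most $5n/k$ cells satisfies $n^{-1}\|y-\Pi y\|^2\le C\sqrt{kR}/\delta$ for all $y\in K$.*
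2. *For some fixed partition, $\Pi Y$ has risk at most $CR^{1/3}$.*

*Consequently, for an absolute constant $c>0$,*

$$c\,R_{\rm dense}(K)^3\le R_{\rm cvx}(K)\le R_{\rm dense}(K).$$

Thus a sequence of bounded label classes can be learned consistently by convex smoothness measures exactly when it can be learned consistently by graph Laplacians. The constants do not depend on $n$, on $\delta$, or on the number, sizes and overlaps of the hyperedges.

The main ingredient is an approximation theorem. Write $\omega(F)=\mathbb E\sup_{g\in F}\langle Z,g\rangle$ for the Gaussian width.

**Theorem 2.** *Let $sh$ be a convex smoothness measure, and let $F=\{g\in[0,1]^n:sh(g)\le M\}$ be nonempty. For each integer $1\le k\le n$, some partition with at most $5n/k$ cells satisfies*

$$\sup_{g\in F}\|g-\Pi g\|^2\le C\sqrt k\,\omega(F).$$

### 3.3 Attaining the Limit

Let $L\ge\max(16,\delta^{-2})$ be a multiple of 4, and put $q=\lceil\delta^2L\rceil$. Take the torus graph $\mathbb Z_L^d$ and attach $q-1$ leaves to each site. A site and its leaves form a *group*, and $n=qL^d$.

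The class $K$ consists of $dL$ binary labels called *bands*. For a direction $b$ and a shift $u\in\mathbb Z_L$, the band equals 1 on the groups whose site $x$ has $x_b-u\in\{1,\dots,L/2\}$ modulo $L$.

The *bundle* $E_{b,u}$ is the set of torus edges joining $\{x_b=u\}$ to $\{x_b=u+1\}$. We use two measures:

$$sh_{\rm sum}(f)=\sum_{\text{all edges }ij}|f_i-f_j|,$$

$$sh_{\max}(f)=\sum_{b,u}\max_{ij\in E_{b,u}}|f_i-f_j|+\sum_{\text{leaf edges }ij}|f_i-f_j|.$$

If each edge is taken as a hyperedge, both hyperedge selection and joint selection equal $sh_{\rm sum}/2$ with the weights used in [1]. The measure $sh_{\max}$ is the member of the framework with $T=\sum$ and $t=\max$. In it, each bundle spans one hyperedge, with pair weight 1 on the bundle's edges and 0 on other pairs.

**Theorem 3.** *Let $0<\delta\le1$ and $d\in\{2,4\}$. On the class of bands, with suitable deterministic $\lambda$ in parts 2 and 3:*

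1. *every dense model has risk at least $1/(34L)$;*
2. *for $d=4$, $sh_{\max}$ has risk at most $CL^{-3}$, and $sh_{\rm sum}$ has risk at most $CL^{-3}\log L$;*
3. *for $d=2$, $sh_{\max}$ has risk at most $CL^{-3}\log^3L$.*

Part 2 shows that the cubic bound is sharp up to its constant. In part 3, $n$ has order $L^3$ for fixed $\delta$. So a convex measure can reach the rate $1/n$ up to logarithms while every dense model stays at $n^{-1/3}$.

### 3.4 Irrelevant Hyperedges

The experiments in [1] create one hyperedge for each value of each categorical attribute. Consider $p$ binary attributes $a^1,\dots,a^p\in\{0,1\}^n$ and the class $K=\{a^1,\dots,a^p\}$. The label is then exactly constant on the two hyperedges of one unknown attribute.

**Corollary 1.** *Let the attributes have independent fair entries, and fix $\epsilon\in(0,1)$. Under the general assumptions:*

1. *if $p\le(1-\epsilon)\log_2n$, then $R_{\rm dense}(K)\le\delta^2n^{-\epsilon}$;*
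2. *if $p\ge(1+\epsilon)\log_2n$, then $R_{\rm cvx}(K)\ge c_\epsilon\delta^2$ with probability tending to 1 as $n\to\infty$, where $c_\epsilon>0$ depends only on $\epsilon$;*
3. *for every $p$, the member of $K$ nearest to $Y$ has risk at most $C\delta^2\log(2p)/n$.*

Beyond the threshold, no convex smoothness measure improves on the raw labels $Y$ by more than a constant factor. The statistical problem remains easy as long as $\log p=o(n)$.

### 3.5 Properties

**Choice of graph.** The partition in Theorem 1 depends on $K$ and $\delta$, but not on the observations. It need not come from an expansion of the given hypergraph, and we do not claim that it can be found efficiently.

**Bounded labels.** The range assumption cannot be dropped. On canonically scaled total variation balls of the planar grid, which contain tall spikes, total variation denoising is consistent and no linear smoother is [10].

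**Scope.** Our bounds concern the squared error of the minimizer (2) on observed nodes. They do not address thresholding, refitting, or prediction on unlabeled nodes. Definition 1 does not cover higher-order differences or arbitrary submodular splitting functions [6].

**Related techniques.** The relation between convex least squares and Gaussian suprema is developed in [13]. Lemma 2 combines filtering from $k$-median algorithms [14] with Vitali's covering argument and randomly signed bumps, as used in matching lower bounds [15]. Rounding a fractional clustering without looking at the metric appears in [16]. Lemma 3 needs one rounding that works for exponentially many labels at once. In the example, the subgradient bound is as in [17], the flow estimate is the torus version of one in [18], and the square-root profile follows the weighting idea of [19].

## 4 Proofs

We use two standard Gaussian inequalities [20]. By the Poincaré inequality, an $\ell$-Lipschitz function of $Z$ has variance at most $\ell^2$. By Sudakov's inequality, a finite set $\mathcal N$ with pairwise distances at least $t$ satisfies $t\sqrt{\log|\mathcal N|}\le C\omega(\mathcal N)$.

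### 4.1 Proof for the Cubic Limit

We begin with three lemmas.

**Lemma 1.** *Let $K$ be finite, and let (2) have risk at most $R$. Then $R\ge\delta^2/n$. Moreover, some nonempty set $F=\{g\in[0,1]^n:sh(g)\le M\}$ satisfies*

$$\max_{y\in K}\operatorname{dist}(y,F)^2\le2nR,\qquad\omega(F)\le5n\sqrt R/\delta.$$

*Proof.* Since $sh$ ignores added constants, $\hat f$ and $Y$ have the same mean. This gives $R\ge\delta^2/n$.

For each $y\in K$, choose a median of $sh(\hat f)$ under $y$. Let $M$ be the largest of these medians, attained at $y^*$.

**Step 1: distance.** Under any $y\in K$, we have $sh(\hat f)\le M$ with probability at least $1/2$. On this event the clipped estimate belongs to $F$, so $\operatorname{dist}(y,F)\le\|\hat f-y\|$. Squaring and taking expectations gives the first bound.

**Step 2: width.** Work under $y^*$. Put $u=\hat f-y^*$ and $\mathcal E=\{sh(\hat f)\ge M\}$, so that $P(\mathcal E)\ge1/2$. On $\mathcal E$, optimality in (2) gives, for every $g\in F$,

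$$\langle\delta Z-u,\ g-y^*-u\rangle\le\lambda\big(sh(g)-sh(\hat f)\big)\le0.$$

Let $X=\sup_{g\in F}\langle Z,g-y^*\rangle$. Since $\|g-y^*\|\le\sqrt n$, expanding the inner product shows that $X\le(\|Z\|+\sqrt n/\delta)\|u\|$ on $\mathcal E$. By Cauchy–Schwarz,

$$\mathbb E[X1_{\mathcal E}]\le2n\sqrt R/\delta.$$

The function $X$ is $\sqrt n$-Lipschitz in $Z$ and has mean $\omega(F)\ge0$. Therefore

$$\tfrac12\omega(F)\le\mathbb E[X1_{\mathcal E}]+|\operatorname{Cov}(X,1_{\mathcal E})|\le2n\sqrt R/\delta+\tfrac12\sqrt n.$$

Finally, $\sqrt n\le n\sqrt R/\delta$ because $R\ge\delta^2/n$. ∎

**Lemma 2.** *Let $\rho\le1$ be a pseudometric on $V$, and let $F_\rho=\{g\in[0,1]^n:Dg\le\rho\}$. For each integer $1\le k\le n$, there are a partition into blocks $B$ with $k\le|B|\le2k$ and nodes $o_B\in V$ such that*

$$\sum_B\sum_{i\in B}\rho(i,o_B)\le50\sqrt k\,\omega(F_\rho).$$

*Proof.* Let $r_i$ be the $k$-th smallest of $\rho(i,1),\dots,\rho(i,n)$. The triangle inequality gives $r_i\le r_j+\rho(i,j)$.

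**Step 1: clustering.** Scan the nodes by nondecreasing $r_i$. Make $i$ a center if all earlier centers are farther than $2r_i$ from it. Then assign every node to a nearest center. The total distance is at most $2\sum_ir_i$.

Distinct centers $o,o'$ are farther apart than $2\max(r_o,r_{o'})$. Hence all nodes within distance $r_o$ of $o$ are assigned to $o$, and each cluster has at least $k$ nodes. Split each cluster into blocks of the required size, keeping its center. It remains to show that $\sum_ir_i\le25\sqrt k\,\omega(F_\rho)$.

**Step 2: choosing local scales.** Let $N(i,s)=|\{j:\rho(i,j)<s\}|$. For nodes with $r_i>0$, define

$$m_i=\max_{0<s\le r_i}\frac{s}{\sqrt{N(i,s)}}.$$

The maximum is attained at some $s_i$, since $N(i,\cdot)$ is a left-continuous step function. As $N(i,r_i)<k$, we have $r_i\le\sqrt k\,m_i$. Also $N(i,s)\ge s^2/m_i^2$ for $s\le s_i$, with equality at $s_i$.

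Scan these nodes by nonincreasing $s_i$. Keep $i$ unless $\rho(i,o)<s_o$ for a node $o$ already kept. Distinct kept nodes satisfy $\rho(o,o')\ge\max(s_o,s_{o'})$.

Every scanned node $i$ has $\rho(i,o)<s_o$ for some kept $o$. For that $o$, we have $r_i\le2r_o\le2\sqrt k\,m_o$. Summing over the kept nodes gives

$$\sum_ir_i\le2\sqrt k\sum_om_oN(o,s_o)=2\sqrt k\sum_o\frac{s_o^2}{m_o}.\tag{3}$$

**Step 3: fitting the noise.** For kept $o$, let $\psi_o(j)=(s_o/2-\rho(o,j))_+$. These functions are 1-Lipschitz, are bounded by $1/2$, and have disjoint supports. If $i$ and $j$ lie in the supports of distinct $\psi_o$ and $\psi_{o'}$, then

$$\psi_o(i)+\psi_{o'}(j)\le\rho(o,o')-\rho(o,i)-\rho(o',j)\le\rho(i,j).$$

Thus $\frac12+\sum_o\pm\psi_o\in F_\rho$ for every choice of signs. Furthermore,

$$\|\psi_o\|^2=\int_0^{s_o/2}2\Big(\frac{s_o}2-s\Big)N(o,s)\,ds\ge\frac{s_o^4}{96\,m_o^2}.$$

Choosing the signs of $\langle Z,\psi_o\rangle$ gives

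$$\omega(F_\rho)\ge\sqrt{2/\pi}\sum_o\|\psi_o\|\ge\frac1{\sqrt{48\pi}}\sum_o\frac{s_o^2}{m_o}.$$

Combine this with (3) and $2\sqrt{48\pi}<25$. ∎

For $B\subseteq V$, let $\bar g_B$ be the mean of $g$ on $B$, and put $v_B(g)=\sum_{i\in B}|g_i-\bar g_B|$.

**Lemma 3.** *Let $\mathcal N\subseteq[0,1]^n$ be finite and nonempty. Suppose that weights $x_B\ge0$ on the sets with $k\le|B|\le2k$ satisfy*

$$\sum_{B\ni i}x_B=1\quad(i\in V),\qquad\sum_Bx_Bv_B(g)\le Q\quad(g\in\mathcal N).$$

*Then one partition with at most $5n/k$ cells satisfies $\|g-\Pi g\|^2\le5Q+20k\log|\mathcal N|$ for all $g\in\mathcal N$.*

*Proof.* **Step 1: a random partition.** Let $U$ be the set of unassigned nodes, initially $V$. Call $B$ *fresh* while $|B\cap U|\ge|B|/5$. Until $U$ is empty, draw $B$ with probability proportional to $x_B$ among the sets meeting $U$, and proceed as follows.

- If $B$ is fresh, create the cell $B\cap U$ and call $B$ its *seed*.
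- Otherwise, draw $j$ uniformly from $B\setminus U$ and add $B\cap U$ to the cell of $j$.

There are at most $n$ moves. Each cell has at least $k/5$ nodes, so there are at most $5n/k$ cells.

Fix $g\in\mathcal N$. When $i$ joins a cell with seed $S$, give it the error $\varepsilon_i=|g_i-\bar g_S|\le1$. This error never changes afterwards. With $J=\sum_i\varepsilon_i$, the final partition satisfies $\|g-\Pi g\|^2\le\sum_i\varepsilon_i^2\le J$.

**Step 2: concentration.** Condition on the state before a move. For $i\in B\cap U$, let $b_{i,B}$ be the expected error that $i$ receives if $B$ is drawn. Put $b_i=\sum_{B\ni i}x_Bb_{i,B}\le1$. For the set $B$ actually drawn, define

$$X=\sum_{i\in B\cap U}\varepsilon_i,\qquad X'=\sum_{i\in B\cap U}b_i.$$

Both lie in $[0,2k]$. Both have expectation $\sum_{i\in U}b_i$ divided by the total weight of the sets meeting $U$. Hence $t=(X-2X')/(10k)$ satisfies $|t|\le1$ and

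$$\mathbb Et^2\le\frac{\mathbb E(X+4X')}{50k}=-\mathbb Et.$$

It follows that $\mathbb Ee^t\le\mathbb E(1+t+t^2)\le1$.

Let $J'=\sum_ib_i$, where each $b_i$ is evaluated just before $i$ is assigned. Iterating over the moves gives $\mathbb E\exp((J-2J')/(10k))\le1$. The construction does not depend on $g$, so we may sum this bound over $\mathcal N$. Some outcome therefore satisfies

$$J\le2J'+10k\log|\mathcal N|\qquad\text{for all }g\in\mathcal N.\tag{4}$$

**Step 3: bounding $J'$.** If $B$ is fresh just before $i\in B$ is assigned, then $b_{i,B}=|g_i-\bar g_B|$. Otherwise $|B\setminus U|>4|B|/5$. The triangle inequality through $\bar g_B$ and $g_j$ then gives

$$b_{i,B}\le|g_i-\bar g_B|+\frac5{4|B|}\Big(v_B(g)+\sum_{j\in B}\varepsilon_j\Big),$$

where the $\varepsilon_j$ are the final errors.

Fewer than $|B|/5$ nodes of $B$ are assigned after $B$ ceases to be fresh. Consequently,

$$J'\le\sum_Bx_B\Big(\tfrac54v_B(g)+\tfrac14\sum_{j\in B}\varepsilon_j\Big)\le\tfrac54Q+\tfrac14J.$$

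Substituting in (4) gives $J\le5Q+20k\log|\mathcal N|$. ∎

We can now prove the two general theorems.

*Proof of Theorem 2.* Write $\omega=\omega(F)$. It is positive because $F$ contains all constant labels in $[0,1]$.

**Step 1: a net.** Let $\mathcal N$ be a maximal subset of $F$ with pairwise distances at least $t$, where $t^2=\sqrt k\,\omega$. Sudakov's inequality gives $k\log|\mathcal N|\le C\sqrt k\,\omega$.

**Step 2: a fractional partition.** For a probability vector $\alpha$ on $\mathcal N$, let $\rho=\sum_g\alpha_gDg$. This is a pseudometric bounded by 1. By (1), we have $F_\rho\subseteq F$.

Since $v_B(g)\le2\sum_{i\in B}|g_i-g_{o_B}|$, Lemma 2 supplies a partition into blocks of size between $k$ and $2k$ with

$$\sum_g\alpha_g\sum_Bv_B(g)\le100\sqrt k\,\omega.$$

By the minimax theorem for finite zero-sum games, some distribution on these partitions satisfies $\mathbb E\sum_Bv_B(g)\le100\sqrt k\,\omega$ for every $g\in\mathcal N$.

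**Step 3: one partition.** Let $x_B$ be the probability that $B$ is a block. Lemma 3 gives a partition with at most $5n/k$ cells and $\|g-\Pi g\|^2\le C\sqrt k\,\omega$ on $\mathcal N$. Every point of $F$ is within distance $t$ of $\mathcal N$, and $I-\Pi$ is a contraction. The bound therefore extends to $F$ with a larger constant. ∎

*Proof of Theorem 1.* We may assume that $K$ is finite. Indeed, there are finitely many partitions, and if each one fails on some label, these labels form a finite counterexample.

**Step 1: approximation.** If $R>1$, part 1 holds with a single cell. If $R\le1$, apply Theorem 2 to the set given by Lemma 1. For every $y\in K$,

$$\|y-\Pi y\|^2\le4nR+Cn\sqrt{kR}/\delta\le Cn\sqrt{kR}/\delta.$$

**Step 2: risk.** If $\delta^2\le R^{1/3}$, use singleton cells, whose risk is $\delta^2$. Otherwise $R<1$, and we take $k=\lceil\delta^2R^{-1/3}\rceil$. Then $k\le2\delta^2R^{-1/3}$. Also $k\le n$, because $R^{1/3}\ge R\ge\delta^2/n$. Adding squared bias and variance bounds the risk of $\Pi Y$ by

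$$C\sqrt{kR}/\delta+5\delta^2/k\le CR^{1/3}.$$

The final inequalities follow because $\Pi Y$ is a limit of dense models, and dense models are instances of (2). ∎

### 4.2 Proof for Attaining the Limit

Put $\sigma^2=\delta^2/q$, so that $1/(2L)\le\sigma^2\le1/L$. Let $\xi_x$ be the mean of $\delta Z$ over the group at site $x$. These means are independent $N(0,\sigma^2)$ variables.

Orient the torus edges in the positive coordinate directions, and let $\nabla$ take the difference of head and tail values. For the upper bounds, symmetry lets us fix $y$ to be the band $1\le x_1\le L/2$. It jumps up on $E_{1,0}$ and down on $E_{1,L/2}$.

**Lemma 4.** *Let $\kappa>0$, let $\theta$ be a vector on the torus edges, and put $z=\xi-\nabla^\top\theta$. Assume one of the following:*

- *$sh=sh_{\rm sum}$, $\lambda=q\kappa$, and $|\theta_e|\le\kappa$ on every torus edge;*
- *$sh=sh_{\max}$, $\lambda=q\kappa L^{d-1}$, and the mean of $|\theta_e|$ on every bundle is at most $\kappa$.*

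*Suppose also that $\theta$ has mean $\kappa$ on $E_{1,0}$ and mean $-\kappa$ on $E_{1,L/2}$, and that $|\delta Z_i-z_x|\le\lambda$ for every leaf $i$ at every site $x$. Then $n^{-1}\|\hat f-y\|^2\le L^{-d}\|z\|^2$.*

*Proof.* Send flow $q\theta$ along the torus edges, and flow $\delta Z_i-z_x$ from each site $x$ to each of its leaves $i$. Let $v$ be the net inflow. Then $\delta Z-v$ equals $z_x$ throughout the group at $x$.

The assumptions give $\langle v,f\rangle\le\lambda\,sh(f)$ for all $f$, with equality at $y$. Hence $v\in\lambda\,\partial sh(y)$, so (2) maps the input $y+v$ to $y$. Proximal maps are nonexpansive, and therefore $\|\hat f-y\|\le\|\delta Z-v\|$. ∎

**Lemma 5.** *On $\mathbb Z_L^m$, let $\Delta=\nabla^\top\nabla$, with pseudoinverse $\Delta^+$. Let $\zeta$ be a centered Gaussian vector with sum zero and covariance at most $\sigma^2I$. Then $\theta^0=\nabla\Delta^+\zeta$ satisfies $\nabla^\top\theta^0=\zeta$. Its entries have variance at most $C\sigma^2$ if $m=3$, and at most $C\sigma^2\log L$ if $m=2$.*

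*Proof.* The identity holds because $\zeta$ is orthogonal to the constants. By symmetry, every row of $\nabla\Delta^+$ has squared norm $\operatorname{tr}(\Delta^+)/(mL^m)$.

The eigenvalues of $\Delta$ are $\sum_b4\sin^2(\pi\nu_b/L)\ge16\|\nu\|^2/L^2$, for integer vectors $\nu\in(-L/2,L/2]^m$. Finally, $\sum_{\nu\ne0}\|\nu\|^{-2}$ is $O(L)$ for $m=3$ and $O(\log L)$ for $m=2$. ∎

*Proof of Theorem 3.*

**Step 1: dense models.** A dense model outputs $SY$, where $S$ is the inverse of the identity plus a graph Laplacian. Thus $S$ has nonnegative entries and unit row sums.

Fix a node $i$ in the group at $x$, and let $\alpha$ be the mass of row $i$ outside this group. The variance at $i$ is at least $\sigma^2(1-\alpha)^2$.

Consider the $2d$ bands that contain $x$ in their first or last layer. Every other group has label 0 in at least one of them. The absolute biases at $i$ under these bands therefore sum to at least $\alpha$, and their squares sum to at least $\alpha^2/(2d)$. Averaged over all $dL$ bands, the mean squared error at $i$ is at least

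$$\frac{(1-\alpha)^2}{2L}+\frac{\alpha^2}{2d^2L}\ge\frac1{2(1+d^2)L}\ge\frac1{34L}.$$

Averaging over the nodes proves part 1.

**Step 2: common estimates.** Let $A$ be a sufficiently large absolute constant. Each construction below has $\lambda\ge\max(\kappa,A\delta\sqrt{\log L})$ and

$$z_x=m_x-\kappa\big(h(x_1-1)-h(x_1)\big),\tag{5}$$

where $m_x$ is an average of entries of $\delta Z$, and the increments of $h$ are at most $1/2$ in absolute value. The leaf condition of Lemma 4 then holds whenever $4\delta\|Z\|_\infty\le\lambda$. Since $n\le L^5$, this fails with probability at most $L^{-6}$.

We will verify the remaining conditions outside another event of probability at most $L^{-6}$. The map (2) is nonexpansive and fixes 0, so always $\|\hat f-y\|\le2\sqrt n+\|Z\|$. By Cauchy–Schwarz, the exceptional events add at most $CL^{-3}$ to the risk.

**Step 3: $d=4$.** Let $m_x$ be the mean of $\xi$ on the three-dimensional torus of sites with first coordinate $x_1$. Inside each of these tori, use the flow of Lemma 5 for $\xi-m$. On the edges of $E_{1,u}$, use the flow $\kappa h(u)$, where $h(u)=\cos(2\pi u/L)$.

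The conditions on the bundles of direction 1 hold, and so does (5). Hence

$$\mathbb Ez_x^2\le\sigma^2L^{-3}+4\pi^2\kappa^2L^{-2}.\tag{6}$$

**Step 3.1: $sh_{\rm sum}$.** Take $\kappa=A\sigma\sqrt{\log L}$. By Lemma 5 and a Gaussian union bound, the flows in the other directions are all at most $\kappa$ in absolute value, with probability at least $1-L^{-6}$. By (6), the risk is at most $CL^{-3}\log L$.

**Step 3.2: $sh_{\max}$.** Take $\kappa=A\sigma$. A bundle of direction $b\ne1$ splits into $L$ equal parts according to the first coordinate. Let $X_u$ be the mean of $|\theta_e|/\sigma$ on part $u$. The $X_u$ are independent, and Jensen's inequality and Lemma 5 give $\mathbb Ee^{X_u}\le C$. Thus

$$P\Big(L^{-1}\sum_uX_u>A\Big)\le(Ce^{-A})^L.$$

For large $A$, the sum of this bound over the $3L$ bundles is at most $L^{-6}$. By (6), the risk is at most $CL^{-3}$.

**Step 4: $d=2$.** Take $\kappa=A\sigma\log L$.

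**Step 4.1: the flow.** Let $\bar\xi_u$ be the mean of $\xi$ on the line $x_1=u$. Let $\theta^0$ be the flow of Lemma 5 on the whole torus for $\zeta_x=\xi_x-\bar\xi_{x_1}$. Averaging along these lines commutes with $\Delta$. Hence $\theta^0$ has mean zero on every $E_{1,u}$.

Let $m_u$ be the mean of $\bar\xi$ over whichever of $\{1,\dots,L/2\}$ and $\{L/2+1,\dots,L\}$ contains $u$. Let $\tau(u)$ be the cyclic distance from $u$ to $\{0,L/2\}$. Define

$$\beta(u)=-\sum_{j=1}^u(\bar\xi_j-m_j),\qquad h(u)=\pm\Big(1-\sqrt{4\tau(u)/L}\Big),$$

with the plus sign when $u$ is nearer to 0 than to $L/2$. On each half of the cycle, $\beta$ is a Gaussian bridge with variance at most $\sigma^2\tau(u)/L$. In particular, $\beta(0)=\beta(L/2)=0$.

Obtain $\theta$ from $\theta^0$ by adding $\gamma_u=\kappa h(u)+\beta(u)$ on $E_{1,u}$. Then (5) holds with $m_x=m_{x_1}$, and the two jump bundles have the required means.

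**Step 4.2: feasibility.** By Gaussian union bounds, with probability at least $1-L^{-6}$,

$$|\theta^0_e|\le\kappa/2\ \text{ for all }e,\qquad|\beta(u)|\le\kappa\sqrt{4\tau(u)/L}\ \text{ for all }u.$$

On this event the bundles of direction 2 satisfy the condition of Lemma 4, and $|\gamma_u|\le\kappa$.

If $|\gamma_u|\le\kappa/2$, all flows on $E_{1,u}$ are at most $\kappa$ in absolute value. Otherwise they all have the sign of $\gamma_u$, and their mean absolute value is $|\gamma_u|\le\kappa$. So Lemma 4 applies.

**Step 4.3: risk.** The absolute increments of $h$ are $2(\sqrt\tau-\sqrt{\tau-1})/\sqrt L$ for $1\le\tau\le L/4$, each occurring four times. Their mean square is at most $CL^{-2}\log L$. Therefore

$$L^{-2}\,\mathbb E\|z\|^2\le2\sigma^2L^{-2}+C\kappa^2L^{-2}\log L\le CL^{-3}\log^3L.\qquad∎$$

### 4.3 Proof for Irrelevant Hyperedges

*Proof of Corollary 1.*

**Step 1: few attributes.** Group the nodes that agree on all attributes. Averaging over these groups has no bias, and its risk is at most $\delta^22^p/n$.

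**Step 2: many attributes.** Let $\rho(i,j)$ be the fraction of attributes on which $i$ and $j$ differ. Choose $\eta\in(0,1/2)$ with $(1-H(\eta))(1+\epsilon)>1$, where $H$ is the binary entropy in bits.

Call $i$ *isolated* if $\rho(i,j)>\eta$ for all $j\ne i$. A given node fails to be isolated with probability at most $n2^{-(1-H(\eta))p}=o(1)$. By Markov's inequality, at least $3n/4$ nodes are isolated with probability tending to 1.

On this event, suppose that (2) has risk $R$, and apply part 1 of Theorem 1 with $k=10$. The partition has at most $n/2$ cells, so at least $n/4$ isolated nodes lie in cells of size at least two. Hence

$$\frac1p\sum_{l=1}^p\|a^l-\Pi a^l\|^2=\sum_B\frac1{2|B|}\sum_{i,j\in B}\rho(i,j)\ge\frac{n\eta}{16}.$$

It follows that $\eta/16\le C\sqrt{10R}/\delta$, which proves part 2.

**Step 3: direct search.** Let $\hat y$ be the member of $K$ nearest to $Y$. Then $\|\hat y-y\|^2\le2\delta\langle Z,\hat y-y\rangle$. So $\|\hat y-y\|$ is at most $2\delta$ times the largest absolute value of at most $p$ standard Gaussian variables. The second moment of that maximum is at most $C\log(2p)$. ∎

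## 5 Conclusion

We compared the convex smoothness measures of Nguyen and Mamitsuka's framework with the best graph Laplacian for the same label class. For fully observed labels in $[0,1]$ and Gaussian noise of standard deviation at most 1, such measures can at best cube the worst-case error, up to a constant. This gain occurs, and hyperedge selection and joint selection achieve it up to a logarithm. These measures cannot, however, give consistency on a class where no graph Laplacian does. Whether the same limit holds for arbitrary symmetric submodular splitting functions is a question we leave open.
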